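\documentclass[11pt]{article}

\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bF}{\overline{F}}
\newcommand{\hF}{\widehat{F}_n}
\newcommand{\hS}{\widehat{S}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clamp}{clamp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{assprime}{Assumption 6$'$}

\title{Gradient boosting for extremes:\\ a short proof of the stochastic error bound}
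\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the bound of Lhaut and Lopez on the stochastic error of gradient boosting for Generalized Pareto regression. The increments of the score are dominated by those of one monotone function. As a result, threshold estimation and sampling fluctuations are controlled by a single supremum, whose concentration we prove directly. No truncation, binomial tail bound or conditioning on the number of exceedances is needed. The original statement leaves open whether the number $T$ of iterations may grow with the sample size, and we settle both readings. For fixed $T$, we prove it under the printed assumptions. Uniformly in $T$, we prove it with the Fisher information condition in the form that the original proof uses. A counterexample shows that the uniform statement is false with that condition as printed.
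\end{abstract}

\section{Introduction}
\label{sec:intro}

Large insurance losses and natural catastrophes often follow power laws whose exponent depends on observed characteristics. Extreme Value Theory suggests fitting a Generalized Pareto (GP) distribution to the excesses over a high threshold \citep{pickands}, with parameters that are functions of the covariates \citep{davison}. A finite-sample analysis of such a fit faces three difficulties: exceedances are rare, the score is unbounded, and the threshold is estimated from the same data.

\paragraph*{Finite-sample theory for tail regression.}
\citet{farkas} proved deviation bounds for GP regression trees, using a logarithmic envelope for the score. Gradient boosting for the GP likelihood was proposed by \citet{velthoen}. Its sampling theory is due to \citet{LL}, whose main result, their Theorem~2, bounds the distance between a zero of the empirical score and a zero of the population score. We know of no other proof of it.

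Lhaut and Lopez separate the threshold error from the sampling error, and split each of them at a truncation level. They control the four resulting processes on six events, with seven lemmas. Their tools include a binomial tail bound, the conditioning device of \citet{LSS} and the Bernstein-type inequality of \citet{mcdiarmid}.

The proof given here has two lemmas and one empirical process. It rests on two observations.
\begin{enumerate}
\item One monotone function dominates all increments of the score in the excess, including its jump at zero. The effect of moving the threshold is therefore bounded by a single random variable, which we add to the function class.
\item The envelope satisfies a Bernstein moment condition that carries the exceedance probability as a factor. This one estimate accounts for both rarity and unboundedness.
\end{enumerate}
The other ingredients are known. The logarithmic envelope comes from \citet{farkas}, and bracketing by monotonicity is as old as the Glivenko--Cantelli theorem. Like \citet{LL}, we bound the expected supremum by symmetrization, contraction and passage to the convex hull; we use the vector form of contraction due to \citet{maurer}. The martingale argument, which we write out, is that of \citet{yurinskii}; see also \citet{PS}.

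\paragraph*{Outline.}
Section~\ref{sec:framework} sets up the model. Section~\ref{sec:theory} contains the assumptions and results, and Section~\ref{sec:ccl} concludes. Notation, auxiliary results and proofs are in Appendices~\ref{app:notation}, \ref{app:aux} and~\ref{app:proofs}.

\section{Boosting above a threshold}
\label{sec:framework}

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ with values in $\mathbb{X}\times(0,\infty)$, where $\mathbb{X}\subset\R^d$ and $n\ge2$. Write $\bF(y\mid x)=\P(Y>y\mid X=x)$. Assumptions are numbered as in \citet{LL}.

\begin{assumption}[Power tail]
\label{ass:tail}
$\bF(y\mid x)=\ell(y\mid x)\,y^{-1/\xi_0(x)}$, with $\xi_0(x)>0$ and $\ell(\cdot\mid x)$ slowly varying.
\end{assumption}

\paragraph*{GP scores.}
The parameter $\phi=(\nu,\xi)$ ranges over a rectangle $\Upsilon$. In the orthogonal parametrization, the loss at an excess $z>0$ is
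\[
L(\phi,z)=(1+1/\xi)\Lambda+\log\nu-\log(1+\xi),
\qquad
\Lambda=\log\Big(1+\frac{\xi(1+\xi)z}{\nu}\Big).
\]
Put $q=1-e^{-\Lambda}$. The score $\psi=\nabla_\phi L$ has coordinates
\begin{equation}
\label{eq:score}
\psi_1=\frac{1-(1+1/\xi)q}{\nu},
\qquad
\psi_2=\frac{(1+2\xi)q-\Lambda}{\xi^2}-\frac1{1+\xi}.
\end{equation}
We absorb the exceedance indicator by setting $\psi(\phi,z)=0$ for $z\le0$.

Given $k=k_n$, let $p=k/n$, let $u(x)$ be the conditional $(1-p)$-quantile of $Y$, and let $\hu$ be an estimator of $u$. For $F:\mathbb{X}\to\Upsilon$, define
\[
\hS(F)=\frac1k\sum_{i=1}^n\psi\big(F(X_i),Y_i-\hu(X_i)\big),
\qquad
S(F)=\frac1p\,\E\,\psi\big(F(X),Y-u(X)\big).
\]
These are the vectors denoted $\nabla_\phi\widehat R_n^{\hu}(F)$ and $\nabla_\phi R^u(F)$ by \citet{LL}.

\paragraph*{The boosting class.}
Fix a class $\cH=-\cH$ of base learners $\mathbb{X}\to\R^2$, with linear span $\lin(\cH)$. After $T$ steps of size at most $c$, the algorithm returns an element of
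\[
\cF=\Big\{\clamp\Big(h_0+\sum_{t=1}^T\alpha_th_t\Big):\ h_t\in\cH,\ \alpha_t>0,\ \sum_{t=1}^T\alpha_t\le Tc\Big\},
\]
where $\clamp$ is the coordinatewise projection onto $\Upsilon$. We write $A=1+Tc$. Throughout, $\hF$ and $F^u$ denote elements of $\cF$ such that
\[
\hS(\hF)=0,\qquad S(F^u)=0 .
\]
As in the original theorem, their existence is a hypothesis. Their distance is measured by $\|G\|_1=\int\|G(x)\|_\infty\,\mathrm{d}P_X(x)$.

\section{Sampling theory}
\label{sec:theory}

\subsection{Assumptions and discussion}

\begin{assumption}[Parameter space]
\label{ass:compact}
$\Upsilon=[\nu_L,\nu_U(n)]\times[\xi_L,\xi_U]$ with $\nu_L,\xi_L>0$, and $\xi_0$ takes its values in $[\xi_L,\xi_U]$.
\end{assumption}

The last clause is tacit in \citet{LL}. Their proof uses it, for instance to replace $1/\xi_0(x)$ by $1/\xi_L$.

\begin{assumption}
\label{ass:k}
$k=n^\alpha$ with $0<\alpha<1$.
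\end{assumption}

\begin{assumption}[Threshold]
\label{ass:threshold}
For each $\delta\in(0,1)$ there are positive numbers $a_n(\delta)\to0$ such that $\sup_x|\hu(x)/u(x)-1|\le a_n(\delta)$ with probability at least $1-\delta$.
\end{assumption}

\begin{assumption}[Base learners]
\label{ass:VC}
For $j=1,2$, the class $\cH_j$ of $j$-th coordinates of elements of $\cH$ is a pointwise measurable VC class with an envelope $H_j\in L_2(P_X)$.
\end{assumption}

The original assumption also bounds $\sup_xH_j(x)$ by a multiple of $\sqrt n$. We do not need this. For the next condition, put
\[
\cJ(F)G=\E\big[\nabla^2_\phi L\big(F(X),Y-u(X)\big)\,G(X)\;\big|\;Y>u(X)\big].
\]

\begin{assumption}[Fisher information, as printed]
\label{ass:fisher}
There is $\cI>0$ such that $\|\cJ(\phi)G\|_\infty\ge\cI\|G\|_1$ for every constant $\phi\in\Upsilon$ and every $G\in\lin(\cH)$.
\end{assumption}

The original proof invokes this condition once, for the Taylor remainder between $F^u$ and $\hF$. There the base point is not constant, and because of the clamp the direction need not lie in $\lin(\cH)$. With the remainder in integral form, what is used is the following.

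\begin{assprime}[Fisher information, as used]
There is $\cI>0$ such that $G=\hF-F^u$ satisfies $\big\|\int_0^1\cJ(F^u+sG)G\,\mathrm{d}s\big\|_\infty\ge\cI\|G\|_1$.
\end{assprime}

The integral equals $S(\hF)-S(F^u)$, so Assumption 6$'$ reads
\begin{equation}
\label{eq:ident}
\cI\,\|\hF-F^u\|_1\le\|S(\hF)\|_\infty .
\end{equation}
This is the inequality on which the first step of the original proof ends. Section~\ref{subsec:fisher} shows that the two forms have to be distinguished.

\begin{assumption}[Slow variation]
\label{ass:sv}
The function $r(y\mid x)=y\,\ell'(y\mid x)/\ell(y\mid x)$ exists, $|r(\cdot\mid x)|$ is nonincreasing, and $\sup_x|r(y\mid x)|\to0$ as $y\to\infty$.
\end{assumption}

In particular $\bF(\cdot\mid x)$ is continuous and $\bF(u(x)\mid x)=p$.

\subsection{Stochastic error}

Theorem~2 of \citet{LL} concerns the sample sizes for which
\begin{equation}
\label{eq:large}
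\sup_x|r(u(x)/2\mid x)|\le1
\end{equation}
and
\begin{equation}
\label{eq:extra}
a_n(\delta)\le1/2,\qquad \sup_x\bF(u(x)/2\mid x)\le2p .
\end{equation}
It asserts that there is a constant $C_*$, independent of $n$ and $\delta$, such that with probability at least $1-\delta$,
\begin{equation}
\label{eq:target}
\|\hF-F^u\|_1\le C_*\{B_{n,1}(\delta/6)+B_{n,2}(\delta/6)\},
\end{equation}
where
\[
B_{n,1}(\delta)=\log k\,\Big(\sqrt{\tfrac{a_n(\delta)}{k}\log\tfrac1\delta}+a_n(\delta)\Big),
\qquad
B_{n,2}(\delta)=\frac{\log k}{\sqrt k}\Big(A+\sqrt{\log\tfrac1\delta}\Big).
\]
(By a misprint, the original display repeats $B_{n,1}$ in place of $B_{n,2}$.) All the probabilistic content lies in the next theorem, which involves no Fisher condition.

\begin{theorem}
\label{thm:score}
Under Assumptions \ref{ass:tail}--\ref{ass:k}, \ref{ass:VC} and \ref{ass:sv}, there is a constant $C$, independent of $n$, $T$ and $c$, with the following property. If \eqref{eq:large} holds, then $\sup_{F\in\cF}\|S(F)\|_\infty\le C\log k$. Moreover, for all $a\in[0,1/2]$ and $t\in(0,k]$, there is an event of probability at least $1-e^{-t}$ on which
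\[
\sup_{F\in\cF}\|\hS(F)-S(F)\|_\infty\le C\log k\,\Big(a+\frac{A+\sqrt t}{\sqrt k}\Big)
\]
simultaneously for all thresholds $\hu$ with $\sup_x|\hu(x)/u(x)-1|\le a$.
\end{theorem}

\begin{theorem}
\label{thm:main}
Let Assumptions \ref{ass:tail}--\ref{ass:VC} and \ref{ass:sv} hold.
\begin{enumerate}
\item[(a)] Under Assumption 6$'$, for every $\delta\in(0,1)$ and every $n$ satisfying \eqref{eq:large}, with probability at least $1-\delta$,
\[
\|\hF-F^u\|_1\le\frac{C}{\cI}\,\{a_n(\delta/6)\log k+B_{n,2}(\delta/6)\},
\]
where $C$ is independent of $n$, $\delta$, $T$, $c$ and $\cI$. In particular, \eqref{eq:target} holds with $C_*=C/\cI$ for every sequence $T=T(n)$.
\item[(b)] If $T$ and $c$ are fixed, then \eqref{eq:target} holds without Assumption 6$'$, and so under the printed assumptions, with $C_*$ independent of $n$ and $\delta$.
\end{enumerate}
\end{theorem}

Part (a) is the statement at which the original argument aims. It dispenses with the first summand of $B_{n,1}$ and with \eqref{eq:extra}. The latter is a real gain: since $\bF(u(x)/2\mid x)/p\to2^{1/\xi_0(x)}$, condition \eqref{eq:extra} fails for all large $n$ as soon as $\xi_0(x)<1$ for some $x$.

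Part (b) holds for a degenerate reason. A zero of $S$ must have a scale that grows with $n$, so for fixed $T$ it exists for only finitely many $n$.

\subsection{Role of the Fisher condition}
\label{subsec:fisher}

One cannot replace Assumption 6$'$ by Assumption~\ref{ass:fisher} in part (a).

\begin{proposition}
\label{prop:counter}
There is an example with $T=T(n)$ in which, for all large $n$, Assumptions \ref{ass:tail}--\ref{ass:sv} hold as printed in \citet{LL}, conditions \eqref{eq:large} and \eqref{eq:extra} hold, and $\hF$ and $F^u$ exist and are nonrandom, but for every fixed $\delta$,
\[
\frac{\|\hF-F^u\|_1}{B_{n,1}(\delta/6)+B_{n,2}(\delta/6)}\longrightarrow\infty .
\]
\end{proposition}

This proposition is not used in the proofs of the theorems. We also note that both forms of the Fisher condition are restrictive, because $S$ has only two coordinates. Assumption~\ref{ass:fisher} makes the linear map $G\mapsto\cJ(\phi)G\in\R^2$ injective, so that $\lin(\cH)$ has dimension at most two in $L_1(P_X)$. Our proof does not exploit this. Theorem~\ref{thm:score} covers every class satisfying Assumption~\ref{ass:VC}, and in Theorem~\ref{thm:main}(a) the number $\cI$ may depend on $n$.

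\section{Conclusion}
\label{sec:ccl}

The stochastic error bound of \citet{LL} follows from a monotone majorant for the increments of the score, a moment bound for that majorant, and the concentration of one supremum. The GP likelihood enters the proof of Theorem~\ref{thm:score} only through Lemma~\ref{lem:gauge}, so the argument applies to any score satisfying that lemma.

\appendix

\section{Notation}
\label{app:notation}

\begin{itemize}
\item $C$ is a positive constant that may change between occurrences. It depends only on $\nu_L$, $\xi_L$, $\xi_U$, $\alpha$, the law of $(X,Y)$, the VC dimensions of the $\cH_j$ and the $L_2$ norms of the $H_j$.
\item If $W$ is a function of $(X,Y)$, then $W_i$ is its value at $(X_i,Y_i)$.
\item $\eps_i$ and $\eps_{ij}$ are independent uniform signs, independent of the sample.
\end{itemize}

\section{Auxiliary results}
\label{app:aux}

\begin{lemma}[Monotone majorant]
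\label{lem:gauge}
There is $K=K(\nu_L,\xi_L,\xi_U)$ such that the function
\[
m(z)=K\{1+\log(1+z)\}\quad(z>0),\qquad m(z)=0\quad(z\le0)
\]
satisfies, for all $\phi,\phi'\in\Upsilon$ and $z,z'\in\R$,
\begin{align}
\|\psi(\phi,z)-\psi(\phi,z')\|_\infty&\le|m(z)-m(z')|,\label{eq:inz}\\
\|\psi(\phi,z)-\psi(\phi',z)\|_\infty&\le m(z)\,\|\phi-\phi'\|_\infty.\label{eq:inphi}
\end{align}
In particular, $\|\psi(\phi,z)\|_\infty\le m(z)$.
\end{lemma}

\begin{proof}
Let $z>0$. By \eqref{eq:score}, each $\psi_j$ is a linear combination of $1$, $e^{-\Lambda}$ and $\Lambda$. The coefficients depend only on $\phi$, and they and their gradients are bounded on $[\nu_L,\infty)\times[\xi_L,\xi_U]$. On that set,
\[
\Lambda|_{z=0}=0,\qquad
0\le\partial_z\Lambda\le\frac{C}{1+z},\qquad
\nabla_\phi\Lambda=q\,\Big(-\frac1\nu,\ \frac{1+2\xi}{\xi(1+\xi)}\Big)\ \text{is bounded}.
\]
Hence $|\psi_j(\phi,0+)|\le C$ and $|\partial_z\psi_j|\le C/(1+z)$, which gives \eqref{eq:inz} for large $K$. Also $\|\nabla_\phi\psi_j\|_\infty\le C(1+\Lambda)\le C\{1+\log(1+z)\}$, which gives \eqref{eq:inphi}.
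\end{proof}

For $a\in[0,1/2]$, define the envelope $W$ and the bracket width $D$ by
\[
W=m\big(Y-u(X)/2\big),\qquad
D=m\big(Y-(1-a)u(X)\big)-m\big(Y-(1+a)u(X)\big).
\]
Since $m$ is nonnegative and nondecreasing, $0\le D\le W$.

\begin{lemma}[Moments]
\label{lem:moments}
Under Assumptions \ref{ass:tail}--\ref{ass:k} and \ref{ass:sv} and condition \eqref{eq:large}, there is $0<M\le C\log k$ such that
\[
\E[W^j\mid X]\le Cp\,j!\,M^j\quad(j\ge1),
\qquad
\E D\le Ca\,\E W .
\]
\end{lemma}

\begin{proof}
Condition on $X=x$ and drop $x$ from the notation. The density $f$ of $Y$ satisfies
\[
yf(y)/\bF(y)=1/\xi_0-r(y).
\]
For $y\ge u/2$ this is at most $\kappa=1+1/\xi_L$, so $\P(W>0)=\bF(u/2)\le2^\kappa p$. Beyond some $y_0$ independent of $x$ it is at least $1/(2\xi_U)$, so $\bF(y)\le C(1+y)^{-1/(2\xi_U)}$ for all $y>0$. Put $K'=2K\xi_U$. As $W\le m(Y)$, we get for $w\ge0$ and $\theta\in(0,1)$
\[
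\P(W>w)\le C\min\{p,e^{-w/K'}\}\le Cp^{1-\theta}e^{-\theta w/K'} .
\]
Take $\theta=1/(2\log n)$ and $M=K'/\theta$. Then $p^{-\theta}\le n^\theta=\sqrt e$, so $\P(W>w)\le Cp\,e^{-w/M}$. Integration gives the first claim.

For the second, write $m(z)=\mu([0,z))$ with $\mu$ a positive measure on $[0,\infty)$. For $s\ge0$ and $y\ge s+u/2$ we have $f(y)\le(2\kappa/u)\bF(s+u/2)$. By Fubini's theorem,
\[
\E D=\int\!\!\int_{s+(1-a)u}^{s+(1+a)u}f(y)\,\mathrm{d}y\,\mu(\mathrm{d}s)
\le4\kappa a\int\bF(s+u/2)\,\mu(\mathrm{d}s)=4\kappa a\,\E W .\qedhere
\]
\end{proof}

We quote three general facts on Rademacher averages. Each has a counterpart among the results quoted in the original proof. The index set $\Gamma$ is countable.

\begin{enumerate}
\item[(R1)] \emph{Symmetrization} \citep[proof of Lemma 2.3.1]{vdVW}. If the functions $g^\gamma$ of $(X,Y)$ have an integrable envelope, then
\[
\E\sup_{\gamma\in\Gamma}\sum_i(g^\gamma_i-\E g^\gamma)\le2\,\E\sup_{\gamma\in\Gamma}\sum_i\eps_ig^\gamma_i .
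\]
\item[(R2)] \emph{Contraction} \citep[Theorem 3]{maurer}. If numbers $g_i^\gamma$ and vectors $v_i^\gamma=(v_{ij}^\gamma)_j$ satisfy $|g_i^\gamma-g_i^{\gamma'}|\le\|v_i^\gamma-v_i^{\gamma'}\|_2$ for all $i,\gamma,\gamma'$, then
\[
\E\sup_{\gamma\in\Gamma}\sum_i\eps_ig_i^\gamma\le\sqrt2\,\E\sup_{\gamma\in\Gamma}\sum_{i,j}\eps_{ij}v_{ij}^\gamma .
\]
\item[(R3)] \emph{VC classes.} Under Assumption~\ref{ass:VC}, for all points $x_i$ and real numbers $w_i$,
\[
\E\sup_{h\in\cH_j}\sum_i\eps_iw_ih(x_i)\le C\Big(\sum_iw_i^2H_j(x_i)^2\Big)^{1/2}.
\]
This is Dudley's bound with the VC covering estimate for the probability measure proportional to $\sum_iw_i^2\delta_{x_i}$ \citep[Corollary 2.2.8 and Theorem 2.6.7]{vdVW}.
\end{enumerate}

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:score}]
The two lemmas give $\|S(F)\|_\infty\le\E W/p\le C\log k$, which is the first claim.

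\medskip\noindent\textbf{Reduction to one supremum.}
As $\cH=-\cH$, every $F\in\cF$ has the form $\clamp(Ah_1,Ah_2)$ with $h_j\in\conv(\cH_j)$. Both $\hS$ and $S$ are continuous along pointwise convergent sequences. By pointwise measurability, it therefore suffices to let $h_j$ range over a fixed countable subset of $\conv(\cH_j)$. For $\gamma=(h_1,h_2,l)$ with a label $l\in\{0,\pm1,\pm2\}$, put
\[
g^\gamma=
\begin{cases}
\pm\psi_j\big(\clamp(Ah_1,Ah_2)(X),\,Y-u(X)\big)&\text{if } l=\pm j,\ j\in\{1,2\},\\
D&\text{if } l=0,
\end{cases}
\]
and let
\[
Z=\sup_\gamma\sum_{i=1}^n(g_i^\gamma-\E g^\gamma).
\]
Note that $|g^\gamma|\le W$. If $|\hu/u-1|\le a$, then by \eqref{eq:inz} and the monotonicity of $m$, replacing $\hu$ by $u$ changes the $i$-th summand of $k\hS(F)$ by at most $D_i$. Thus, by Lemma~\ref{lem:moments},
\begin{equation}
\label{eq:reduction}
k\sup_{F\in\cF}\|\hS(F)-S(F)\|_\infty\le\sum_iD_i+Z\le n\,\E D+2Z\le CakM+2Z .
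\end{equation}

\medskip\noindent\textbf{Mean of $Z$.}
Let $v^\gamma=W\cdot(Ah_1(X),Ah_2(X),2l)$. Then $|g^\gamma-g^{\gamma'}|\le\|v^\gamma-v^{\gamma'}\|_2$. For equal labels this follows from \eqref{eq:inphi}, since the clamp is $1$-Lipschitz. For different labels the left side is at most $2W$ and the right side at least $2W$. Apply (R1), then (R2) given the sample. A linear functional has the same supremum on $\cH_j$ as on its convex hull, so
\[
\E Z\le CA\sum_{j=1}^2\E\sup_{h\in\cH_j}\sum_i\eps_iW_ih(X_i)+C\,\E\Big|\sum_i\eps_iW_i\Big| .
\]
By (R3), Jensen's inequality and $\E[W^2\mid X]\le CpM^2$,
\begin{equation}
\label{eq:mean}
\E Z\le CA\Big(n\,\E\big[W^2\{1+H_1(X)^2+H_2(X)^2\}\big]\Big)^{1/2}\le CAM\sqrt k .
\end{equation}

\medskip\noindent\textbf{Deviation of $Z$.}
Let $\E_i$ denote expectation given the first $i$ observations, and let $d_i=\E_iZ-\E_{i-1}Z$. Define $Z^{(i)}$ like $Z$, with $g_i^\gamma$ replaced by $0$. It does not depend on the $i$-th observation, and $|Z-Z^{(i)}|\le W_i$. Therefore
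\[
|d_i|=|(\E_i-\E_{i-1})(Z-Z^{(i)})|\le W_i+\E W,
\]
and Lemma~\ref{lem:moments} gives $\E_{i-1}|d_i|^j\le2^j\,\E W^j\le Cp\,j!\,(2M)^j$. For $0<\lambda\le1/(4M)$ it follows that
\[
\E_{i-1}e^{\lambda d_i}\le1+Cp\sum_{j\ge2}(2\lambda M)^j\le\exp(Cp\lambda^2M^2),
\]
and so $\E e^{\lambda(Z-\E Z)}\le\exp(Ck\lambda^2M^2)$. Take $\lambda=\sqrt{t/k}/(4M)$. By Markov's inequality, with probability at least $1-e^{-t}$,
\[
Z-\E Z\le Ck\lambda M^2+t/\lambda\le CM\sqrt{kt}.
\]
Insert this and \eqref{eq:mean} into \eqref{eq:reduction}, and divide by $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Put $a=a_n(\delta/6)$ and $t=\log(6/\delta)$. By \eqref{eq:ident}, it is enough to show that with probability at least $1-\delta$,
\[
\|S(\hF)\|_\infty\le C\log k\,\Big(a+\frac{A+\sqrt t}{\sqrt k}\Big).
\]
If $a>1/2$ or $t>k$, this follows from the first claim of Theorem~\ref{thm:score}. Otherwise, since $\hS(\hF)=0$, it holds on the intersection of the events of Theorem~\ref{thm:score} and Assumption~\ref{ass:threshold}, which has probability at least $1-\delta/3$.
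\end{proof}

The proof of the error bound is now complete. The two remaining arguments concern only the literal wording of the original statement.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
For $z>0$, \eqref{eq:score} gives
\[
\psi_1=\frac{1+1/\xi}{\nu+\xi(1+\xi)z}-\frac1{\xi\nu}\le\frac{C}{1+z}-\frac1{\xi_U\nu}.
\]
The first coordinate of $F^u$ is at most $\nu_L+AH_1$, and the event $\{Y>u(X)\}$ is independent of $X$. So $S(F^u)=0$ and Jensen's inequality yield
\[
\frac1{\nu_L+A\,\E H_1(X)}\le C\,\E\Big[\frac1{1+Y-u(X)}\;\Big|\;Y>u(X)\Big].
\]
For fixed $x$ and $z$, Assumption~\ref{ass:tail} gives $u(x)\to\infty$ and $\bF(u(x)+z\mid x)/\bF(u(x)\mid x)\to1$. The right side thus tends to $0$ by bounded convergence. With $A$ fixed, $F^u$ can therefore exist for only finitely many $n$. For each of them, $\|\hF-F^u\|_1\le\nu_U(n)+\xi_U$, while $B_{n,2}(\delta/6)\ge(\log k)/\sqrt k>0$ for all $\delta$. A large enough $C_*$ covers all these cases.
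\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Let $X$ be uniform on $[0,1]$ and independent of $Y$, with $\bF(y)=1/(1+y)$. Then $\xi_0=1$ and $r(y)=1/(1+y)$. Take $k=\sqrt n$, so that $u=k-1$ and $\bF(u/2)\le2p$. Set
\[
\cH=\{\pm(1,1)\},\qquad c=1,\qquad T=\lceil2k\rceil,\qquad\Upsilon=[\nu_L,2k]\times[\xi_L,1],
\]
with $\nu_L>1$ and $\xi_L\in(1/2,1)$ chosen below. Only Assumptions \ref{ass:threshold} and \ref{ass:fisher} need checking.

Because of the clamp, $\cF$ contains the constant $(2s,1)$ whenever $\nu_L\le2s\le2k$. At this parameter,
\[
q=\frac z{s+z},\qquad\psi=\Big(\frac{1-2q}{2s},\ 3q+\log(1-q)-\frac12\Big).
\]
If $z$ is an excess over $s-1$, then $q$ is uniform on $(0,1)$ and $\psi$ has mean zero. We may thus take $F^u=(2k,1)$.

\medskip\noindent\textbf{The Fisher condition.}
At $\xi=1$, differentiation of \eqref{eq:score} gives
\[
\partial_\xi\psi_2=-2\log(1-q)-q-\tfrac92q^2+\tfrac14 .
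\]
For $0\le v<1$, the average of this function over $q\in[v,1]$ is
\[
\tfrac14-2\log(1-v)-2v-\tfrac32v^2\ \ge\ \tfrac14-\tfrac12v^2+\tfrac23v^3\ \ge\ \tfrac5{24}.
\]
At the parameter $(\nu,1)$ and given $Y>u$, the variable $q$ has density $\rho/\{1-(1-\rho)q\}^2$, where $\rho=\nu/(2k)\le1$. This density is nondecreasing, hence a mixture of uniform densities on intervals $[v,1]$. So $\E[\partial_\xi\psi_2\mid Y>u]\ge5/24$ at $\xi=1$.

For $\xi\in[1/2,1]$, we have $|\partial_\nu\psi_2|\le C_0/\nu$ and $\partial_\xi^2\psi_2\le-6\xi^{-4}\Lambda+C_0\le C_0$ with an absolute constant $C_0$, by the formula for $\nabla_\phi\Lambda$ in the proof of Lemma~\ref{lem:gauge}. Hence, throughout $\Upsilon$,
\[
\E[\partial_\nu\psi_2+\partial_\xi\psi_2\mid Y>u]\ge\tfrac5{24}-C_0(1-\xi_L)-C_0/\nu_L\ge\tfrac16
\]
once $\xi_L$ is close to $1$ and $\nu_L$ is large. The left side is the second coordinate of $\cJ(\phi)(1,1)$, so Assumption~\ref{ass:fisher} holds with $\cI=1/6$.

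\medskip\noindent\textbf{The threshold.}
Put $s=k-k^{3/4}$ and $\hF=(2s,1)$. We construct $\hu$ so that $\hS(\hF)=0$. The number $N$ of observations above $s-1$ satisfies $N/k\to1$ in probability. Given $N$, their values $q_i$ are independent and uniform. The score equations
\[
\sum q_i=N/2,\qquad\sum\log(1-q_i)=-N
\]
therefore hold up to errors $O_{\P}(\sqrt k)$. We make them exact by moving the $q_i$ in the groups $I_1=\{i:q_i\in[\frac15,\frac25]\}$ and $I_2=\{i:q_i\in[\frac35,\frac45]\}$, each of size $k/5+o_{\P}(k)$.

First shift the values in $I_1$ by a common amount $O_{\P}(k^{-1/2})$ to solve the first equation. The error in the second remains $O_{\P}(\sqrt k)$. Next add $\theta/|I_1|$ to the values in $I_1$ and subtract $\theta/|I_2|$ from those in $I_2$. This preserves the first equation. Uniformly in $|\theta|\le k^{2/3}$, the derivative of $\sum\log(1-q_i)$ in $\theta$ is at least $\frac52-\frac53-o_{\P}(1)$. So, with probability tending to one, a unique $\theta$ in this range solves the second equation. The new values $q_i'$ satisfy $\max_i|q_i'-q_i|=o_{\P}(1)$.

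If this construction succeeds and the $X_i$ are distinct, set $\hu(X_i)=Y_i-sq_i'/(1-q_i')$ for $i\in I_1\cup I_2$, and $\hu=s-1$ elsewhere. Otherwise set $\hu\equiv\max_iY_i$, so that there are no exceedances. In both cases $\hS(\hF)=0$. Moreover $\sup_x|\hu(x)/u-1|\to0$ in probability. Assumption~\ref{ass:threshold} thus holds with $a_n(\delta)$ equal to $1/n$ plus the $(1-\delta)$-quantile of this supremum.

Finally, $\|\hF-F^u\|_1=2k^{3/4}$, whereas $B_{n,1}(\delta/6)+B_{n,2}(\delta/6)=O(\sqrt k\log k)$.
\end{proof}

\end{document}
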